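# On the response of one Gaussian excursion set to a small perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a smooth stationary isotropic Gaussian field on $\mathbb R^2$ whose covariance and its first four derivatives are $O(\|t\|^{-\alpha})$, $\alpha>2$. Let $X$ be an independent, centered, nonconstant variable with a third moment. Di Bernardino, Estrade and Rossi showed that adding $\epsilon X$ to $g$ changes the mean Lipschitz-Killing curvatures of an excursion set by explicit terms of order $\epsilon^2$. We ask whether one realization of $g$, seen in a growing rectangle $T$, obeys the same formulas when only $X$ is averaged out. At levels where the $\epsilon^2$ term does not vanish, the curvature of order $j$ does so if and only if $\epsilon^{3-j}|T|\to\infty$ (for $j=0$, necessity is proved for bounded $X$). As $\epsilon\to0$, the joint fluctuations are Gaussian if $\epsilon|T|\to\infty$, and are Poisson integrals if $\epsilon|T|$ has a finite positive limit. If $\epsilon|T|\to0$, the $\epsilon^2$ coefficient of the normalized area converges in distribution to an explicit Cauchy law, which at nonzero levels is not centered at the averaged coefficient. The coefficient of the normalized perimeter is then of order $|T|^{1/2}$, with a $2/3$-stable limit.

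## 1 Introduction

In cosmology and medical imaging, a single realization of a random field is often summarized by the Lipschitz-Killing (LK) curvatures of its excursion sets. In the plane these are the Euler characteristic $L_0$, the half perimeter $L_1$ and the area $L_2$. For Gaussian fields their means are given by the Gaussian kinematic formula (Adler and Taylor, 2007). One large image can be compared with these means because the curvatures satisfy laws of large numbers and central limit theorems; see Bulinski et al. (2012), Estrade and León (2016), Müller (2017) and Kratz and Vadlamani (2018).

To model a measurement error common to a whole image, Di Bernardino, Estrade and Rossi (2020) introduced the field $f=g+\epsilon X$. They computed the term of order $\epsilon^2$ in its mean LK curvatures and based on it an estimator of the variance of the error. Their means are taken over both $g$ and $X$. However, when one scene is recorded many times, the error is renewed and the field is not. This suggests a question: *does the $\epsilon^2$ expansion hold for a single realization of $g$, once the window is large?*

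We show that it can fail however large the window is. As functions of the level, the curvatures are singular at every critical value of $g$, and these values are spaced at distances of order $1/|T|$. The answer is governed by the critical values that the perturbation can reach.

The singularities of the area are those found by Van Hove (1953) in densities of states. Those of the perimeter are used by Peccati and Stecconi (2024), following Angst and Poly (2020), to study the Malliavin regularity of nodal volumes in a fixed domain. Muirhead (2020) bounds the second moment of the number of critical values in a shrinking interval. There are also central limit theorems that are functional in the level (see Spodarev, 2014, and Hirsch and Lachièze-Rey, 2024). They work at the scale $|T|^{1/2}$, at which the fluctuations studied here vanish. To our knowledge, limit laws for the response to a vanishing perturbation, or for second derivatives in the level, have not been obtained before.

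Our Poisson approximation uses a Palm coupling, an idea developed by Chen and Xia (2004) and applied to high maxima of the Bargmann-Fock field by Beliaev and Hegde (2026). We combine it with the differential equation method of Tikhomirov (1980). That sums of simple poles produce Cauchy laws is classical; see Aizenman and Warzel (2015).

*Main contributions.* Let $D_j$ be the change in $L_j$ caused by the perturbation, averaged over $X$ only, and let $\varepsilon=\epsilon^2\mathbb E[X^2]$. We work under Definitions 2.1 and 2.2, which ask for more smoothness than Di Bernardino et al. (2020) and for decay of derivatives of the covariance.

When $\epsilon\to0$ and $\epsilon|T|$ stays away from zero, Theorem 3.1 gives the joint limit law of $(D_0,D_1,D_2)$. Theorem 3.2 treats the area and the perimeter when $\epsilon|T|\to0$. For the Bargmann-Fock field at level $u$, it gives
$$
\frac{2D_2}{\varepsilon|T|}\ \xrightarrow{d}\ \frac{e^{-3u^2/4}}{2\sqrt2}\Big(\operatorname{erfi}(u/2)+\mathcal C\Big),
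$$
with $\mathcal C$ standard Cauchy, whereas the mean of the left side tends to $ue^{-u^2/2}/\sqrt{2\pi}$. Theorem 4.1 deduces the thresholds $\epsilon\gg|T|^{-1/3}$, $\epsilon\gg|T|^{-1/2}$ and $\epsilon\gg|T|^{-1}$ for the validity of the expansions of $L_0$, $L_1$ and $L_2$. They are sharp at levels where the $\epsilon^2$ term is nonzero, with $X$ bounded in the case of $L_0$.

*Outline of the paper.* Section 2 introduces the model and reduces the responses to sums over critical points. Section 3 contains the limit theorems, and Section 4 their consequences for inference. The moment estimates are proved in Appendix A.

## 2 LK curvatures of one perturbed realization

### 2.1 Setting and preliminary notions

**Notations.** We write $\phi$ and $\Psi$ for the standard Gaussian density and tail, $x_\pm=\max(\pm x,0)$ and $e_\theta=(\cos\theta,\sin\theta)$. The window is $T=NT_0$, where $T_0$ is a rectangle of unit area and $N\ge1$. The notation $T\nearrow\mathbb R^2$ means $N\to\infty$, and $\epsilon\in(0,1]$ may depend on $N$. The level $u\in\mathbb R$ is fixed. Constants $c,C$ never depend on $\epsilon$ or $N$.

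**Definition 2.1 (Gaussian field).** The field $g$ on $\mathbb R^2$ is Gaussian, centered, stationary and isotropic, with unit variance. Its covariance $r$ is $C^{10}$. For some $\alpha>2$, $r$ and its derivatives of order at most $4$ are $O(\|t\|^{-\alpha})$ at infinity. We set $\lambda=\mathbb E[(\partial_1g(0))^2]$ and $\mu=\mathbb E[(\partial_{12}g(0))^2]$.

The paths are then $C^4$, and $\nabla g(0)$ is independent of $(g(0),\nabla^2g(0))$. The spectral measure has a continuous density, which is positive on an open set. Hence distinct partial derivatives of $g$ of order at most $4$, taken at finitely many points, form a nondegenerate Gaussian vector.

**Definition 2.2 (Perturbation and response).** Let $X$ be independent of $g$, with $\mathbb E X=0$ and $0<\mathbb E|X|^3<\infty$. Put $f=g+\epsilon X$ and $\varepsilon=\epsilon^2\mathbb E[X^2]$. Let $L_0(v),L_1(v),L_2(v)$ be the Euler characteristic, half perimeter and area of $T\cap\{g\ge v\}$. The curvatures of $T\cap\{f\ge u\}$ are $L_j(u-\epsilon X)$, and the *responses* are
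$$
D_j=\mathbb E[L_j(u-\epsilon X)\mid g]-L_j(u),\qquad j=0,1,2.
$$

By the Gaussian kinematic formula, $\mathbb EL_j(v)$ is a linear combination of $\Psi,\Psi',\Psi''$ with coefficients $O(|T|)$. The expansion of Di Bernardino et al. (2020) gives
$$
\mathbb ED_j=\frac{\varepsilon|T|}{2}\Big(c_j(u)+O(\epsilon+|T|^{-1/2})\Big),\tag{1}
$$
where
$$
c_0(u)=\frac{\lambda}{2\pi}(u^3-3u)\phi(u),\qquad c_1(u)=\frac{\sqrt{2\pi\lambda}}4(u^2-1)\phi(u),\qquad c_2(u)=u\phi(u).
$$

The next definition describes the singular parts, at $y=0$, of the curvatures of $\{t:y+\frac12t^\top Ht\ge0\}$.

**Definition 2.3 (Local profiles).** For $y\in\mathbb R$ and an invertible symmetric $2\times2$ matrix $H$, set
$$
\ell_0(y,H)=\operatorname{sgn}(\det H)\mathbf 1_{y\ge0},
$$
$$
\ell_1=\frac12\int_0^\pi\ell_1^\theta\,d\theta,\qquad \ell_1^\theta(y,H)=2\sqrt2\,\operatorname{sgn}(\det H)\Big(\frac{-y\,e_\theta^\top He_\theta}{\det H}\Big)_+^{1/2},
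$$
$$
\ell_2(y,H)=\frac1{\sqrt{|\det H|}}\times\begin{cases}\pi|y|&H\text{ negative definite},\\-\pi|y|&H\text{ positive definite},\\-2y\log|y|&\det H<0.\end{cases}
$$
Primes on these functions denote derivatives in $y$. Put $F_j(y,H)=\mathbb E\ell_j(y+X,H)-\ell_j(y,H)$, and define $F_1^\theta$ in the same way from $\ell_1^\theta$.

Let $\mathbb E_v$ denote expectation for $H=\nabla^2g(0)$ given $g(0)=v$, and set
$$
m_v(dH)=\frac{\phi(v)}{2\pi\lambda}|\det H|\;\mathbb P(\nabla^2g(0)\in dH\mid g(0)=v).
$$
We write $\langle\cdot,\cdot\rangle_u$ and $\|\cdot\|_u$ for the scalar product and norm of $L^2(dy\,m_u(dH))$. Finally, $\Pi$ is a Poisson process of intensity $dy\,m_u(dH)$, and $\widetilde\Pi$ is its compensated measure.

The perturbation enters through
$$
\psi(y)=\mathbb P(y+X\ge0)-\mathbf 1_{y\ge0},\qquad\psi_\epsilon(v)=\psi\Big(\frac{v-u}\epsilon\Big).
$$
We have $|\psi(y)|\le C(1+|y|)^{-3}$ and $\int\psi=\mathbb EX=0$. Thus $\Theta(y)=\int_{-\infty}^y\psi$ is bounded and integrable.

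Clearly $F_0=\operatorname{sgn}(\det H)\psi$. Fubini's theorem gives $F_2=\psi*\ell_2'$ and $F_1^\theta=\psi*(\ell_1^\theta)'$. Up to sign, $F_2(\cdot,H)$ is therefore $2\pi|\det H|^{-1/2}$ times $\Theta$ or its Hilbert transform. Also, the Fourier transform of $y_+^{-1/2}$ has modulus $\sqrt{\pi/|\omega|}$. With $\widehat\psi(\omega)=\int e^{-i\omega y}\psi(y)\,dy$, Plancherel's theorem yields
$$
\|F_2\|_u^2=\frac{\phi(u)}\lambda\int\frac{|\widehat\psi|^2}{\omega^2}\,d\omega,\qquad
\|F_1^0\|_u^2=\frac{\phi(u)}{2\pi\lambda}\,\mathbb E_u|H_{11}|\int\frac{|\widehat\psi|^2}{|\omega|}\,d\omega.\tag{2}
$$
By isotropy, all the norms $\|F_j\|_u$ are finite. They are positive, as one sees by restricting to negative definite $H$.

We use two standard results from Azaïs and Wschebor (2009, Theorem 6.4 and Propositions 6.5 and 6.11).

* *Kac-Rice formula.* Let $Y$ be a $C^2$ field from an open subset of $\mathbb R^k$ to $\mathbb R^k$, jointly Gaussian with $g$, such that each $Y(t)$ has a density $p_{Y(t)}$. For measurable $\Xi\ge0$,
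$$\mathbb E\sum_{Y(t)=0}\Xi(t,g)=\int\mathbb E\big[|\det DY(t)|\,\Xi(t,g)\mid Y(t)=0\big]\,p_{Y(t)}(0)\,dt.$$
The extension from continuous to measurable weights is by a monotone class argument.
* *Bulinskaya's lemma.* A $C^1$ Gaussian field from an open subset of $\mathbb R^k$ to $\mathbb R^{k+1}$, with nondegenerate values, has almost surely no zero.

### 2.2 Reduction to a sum over critical points

The *mark* of a critical point $x$ is $\big((g(x)-u)/\epsilon,\nabla^2g(x)\big)$. A *test function* is a $C^1$ function $\Phi(y,H)$ with compact support in $\mathbb R\times\{\det H\neq0\}$. For a bounded function $\chi$ with bounded support, put
$$
S(\Phi,\chi)=\sum_{\nabla g(x)=0}\chi(x)\,\Phi\Big(\frac{g(x)-u}\epsilon,\nabla^2g(x)\Big).
$$
We identify sets with their indicators.

Let $Z(t)=(g,\nabla g,\nabla^2g)(t)\in\mathbb R^6$ and $a(t)=\operatorname{Var}(Z(0))^{-1}\operatorname{Cov}(Z(0),g(t))$. The field conditioned to have a critical point at $x$ with mark $(y,H)$ is
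$$
h_\epsilon=g+a(\cdot-x)\cdot\big((u+\epsilon y,0,H)-Z(x)\big).
$$
As $\epsilon\to0$, it converges locally in $C^4$ to $h_0$. The Kac-Rice formula becomes
$$
\mathbb E\sum_{\nabla g(x)=0}\Xi(x,g)=\int\mathbb E\,\Xi(x,h_\epsilon)\,dI_\epsilon,\qquad dI_\epsilon=\epsilon\,dx\,dy\,m_{u+\epsilon y}(dH).\tag{3}
$$

**Lemma 2.1.** *Fix $x$, $R>0$, a test function $\Phi$ and $(y,H)\in\operatorname{supp}\Phi$. Let $\mathcal N_\epsilon$ count the critical points of $h_\epsilon$ in $B(x,R)\setminus\{x\}$ with mark in $\operatorname{supp}\Phi$. Then $\mathcal N_\epsilon$ is bounded by an integrable variable not depending on $\epsilon,y,H$. Almost surely, $\mathcal N_\epsilon=0$ for small $\epsilon$.*

*Proof.* Let $M=1+\|g\|_{C^3(B(x,R+1))}$. The corresponding norm of $h_\epsilon$ is at most $CM$. The Hessians in $\operatorname{supp}\Phi$ have bounded inverses. By Taylor's formula, $x$ and the counted points are at mutual distances at least $c/M$, so $\mathcal N_\epsilon\le CM^2$.

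If $\mathcal N_\epsilon>0$ along a sequence $\epsilon\to0$, then $h_0$ has a critical point other than $x$ with value $u$. Bulinskaya's lemma on $\mathbb R^2\setminus\{x\}$ excludes this. ∎

We next write the curvatures as signed measures of the excursion set. Let $M_2$ be Lebesgue measure, and set
$$
M_0=\sum_{\nabla g(x)=0}\operatorname{sgn}(\det\nabla^2g(x))\,\delta_x,\qquad
M_1^\theta=-\int_{\mathbb R}ds\sum_{t\cdot e_\theta^\perp=s,\ \partial_{e_\theta}g(t)=0}\operatorname{sgn}(\partial_{e_\theta}^2g(t))\,\delta_t,
$$
and $M_1=\frac12\int_0^\pi M_1^\theta\,d\theta$.

**Lemma 2.2.** *Almost surely,*
$$
D_j=\int_T\psi_\epsilon(g)\,dM_j+\int_{\partial T}\psi_\epsilon(g)\,dB_j .
$$
*Here $B_2=0$. On each side of $T$, $B_1$ has a density with respect to length that is a function of $\nabla g$ with values in $[0,1]$. The measure $B_0$ has masses in $\{-1,0,1\}$, carried by the corners and by the critical points of the restrictions of $g$ to the sides.*

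*Proof.* By Fubini's theorem, it suffices to prove for each $v$ that almost surely $L_j(v)=(M_j+B_j)(T\cap\{g\ge v\})$. For $j=2$ this is the definition. For $j=0$ it is Morse's formula on a rectangle (Adler and Taylor, 2007, Section 9.4).

For $j=1$, Crofton's formula says that $L_1(v)$ is half the integral, in $ds\,d\theta$, of the number of intervals cut out by the excursion set on the line $\{t\cdot e_\theta^\perp=s\}$. On almost every line, this is the number of interior maxima above $v$, minus the number of interior minima above $v$, plus the number of endpoints above $v$ with positive outward derivative. The first two terms give $M_1$. The last gives a boundary density at most $\frac12\int_0^\pi|\cos\theta|\,d\theta=1$. ∎

For the perimeter we first work with one direction. Set
$$
U_j(\chi)=\epsilon^{-j/2}\int\chi\,\psi_\epsilon(g)\,dM_j^\circ,
$$
where $(M_j^\circ,F_j^\circ)=(M_j,F_j)$ for $j=0,2$ and $(M_1^\circ,F_1^\circ)=(M_1^0,F_1^0)$. The following estimates are proved in Appendix A.

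**Lemma 2.3.** *Let each of $V,V'$ be one of the functionals $U_j$ or $S(\Phi,\cdot)$. Let $\chi,\chi'$ be Borel functions bounded by $1$ and supported in unit squares $Q,Q'$.*

*(a) $\mathbb E[V(\chi)^2]\le C\epsilon$.*

*(b) If $d=\operatorname{dist}(Q,Q')\ge1$, then $|\operatorname{Cov}(V(\chi),V'(\chi'))|\le C\epsilon^2d^{-\alpha}$.*

*(c) $\epsilon^{-1}\mathbb E[(U_j(Q)-S(\Phi,Q))^2]\to\|F_j^\circ-\Phi\|_u^2$ as $\epsilon\to0$.*

*(d) $\operatorname{Var}\int\psi_\epsilon(g)\,dB_1\le C|T|^{1/2}\epsilon^2\log(2/\epsilon)$ and $\operatorname{Var}\int\psi_\epsilon(g)\,dB_0\le C(\epsilon|T|^{1/2}+\epsilon^2|T|)$.*

*The bounds that do not involve $\Phi$ are uniform in $u\in\mathbb R$.*

**Proposition 2.1 (Reduction to critical points).** *Let $j\in\{0,1,2\}$ and $\eta>0$. There is a test function $\Phi$ with $\|F_j-\Phi\|_u\le\eta$ such that*
$$
\limsup\frac{\operatorname{Var}\big(\epsilon^{-j/2}D_j-S(\Phi,T)\big)}{\epsilon|T|}\le9\eta^2
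$$
*whenever $\epsilon\to0$, $T\nearrow\mathbb R^2$ and $\liminf\epsilon|T|>0$. Moreover, for $j=1,2$, uniformly in $u$, $\epsilon$ and $N$,*
$$
\operatorname{Var}D_j\le C\epsilon^{j+1}\big(|T|+|T|^{1/2}\log(2/\epsilon)\big).\tag{4}
$$

*Proof.* Cut $T$ along the unit grid, and put $V=U_j-S(\Phi,\cdot)$. Each cell is at distance less than $1$ from nine cells. By (b),
$$
\operatorname{Var}V(T)\le9\sum_Q\mathbb E[V(Q\cap T)^2]+C\epsilon^2|T|.
$$
There are at most $|T|$ full cells and $O(|T|^{1/2})$ partial ones. Stationarity, (a) and (c) give
$$
\limsup(\epsilon|T|)^{-1}\operatorname{Var}V(T)\le9\|F_j^\circ-\Phi\|_u^2.
$$
By (d), the boundary terms are negligible, since $\log(2/\epsilon)=O(\log|T|)$. Test functions are dense in $L^2(dy\,m_u)$, which settles $j=0,2$.

For $j=1$, choose $\Phi^0$ with $\|F_1^0-\Phi^0\|_u\le2\eta/\pi$. Let $\Phi^\theta(y,H)$ be $\Phi^0$ evaluated at $y$ and at the matrix of $H$ in the basis $(e_\theta,e_\theta^\perp)$. By isotropy, the preceding estimate, applied to a rotated rectangle, holds for $M_1^\theta$ and $\Phi^\theta$. The normalized variances are bounded uniformly in $\theta$ by (a) and (b). Minkowski's inequality and the reverse Fatou lemma give the claim for $\Phi=\frac12\int_0^\pi\Phi^\theta d\theta$.

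The same argument with $\Phi=0$, using only (a), (b) and (d), proves (4). ∎

## 3 Asymptotics for the response of one realization

### 3.1 Asymptotics for $\epsilon\to0$ and $\epsilon|T|$ bounded away from zero

**Theorem 3.1 (Gaussian and Poisson limits).** *Let $g$ and $X$ be as in Definitions 2.1 and 2.2, and put*
$$W=\big(\epsilon^{-j/2}(D_j-\mathbb ED_j)\big)_{j=0,1,2}.$$
*Let $\epsilon\to0$ and $T\nearrow\mathbb R^2$.*

*(i) If $\epsilon|T|\to\infty$, then $(\epsilon|T|)^{-1/2}W\xrightarrow{d}\mathcal N(0,\Sigma)$, where $\Sigma_{jk}=\langle F_j,F_k\rangle_u$. The diagonal entries are positive. If $X'$ is an independent copy of $X$, then*
$$
\Sigma_{22}=\frac{\pi\phi(u)}{6\lambda}\big(\mathbb E|X-X'|^3-2\mathbb E|X|^3\big).
$$

*(ii) If $\epsilon|T|\to\nu\in(0,\infty)$, then $W\xrightarrow{d}\big(\int F_j(y/\nu,H)\,d\widetilde\Pi\big)_{j=0,1,2}$.*

*Proof.* Fix a test function $\Phi$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $T$, supported within distance $1$ of $T$, and such that $\|\nabla\chi\|\le2$. By Lemma 2.3(a,b), $S:=S(\Phi,\chi)$ differs from $S(\Phi,T)$ by a variable of variance $O(\epsilon|T|^{1/2})$. We write $S[h]$ for the same sum computed from a field $h$.

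*Step 1: the coupling.* We claim that, for $(y,H)\in\operatorname{supp}\Phi$,
$$
\sup_{x,N}\ \mathbb E\big|S[h_\epsilon]-\chi(x)\Phi(y,H)-S[g]\big|\longrightarrow0\qquad(\epsilon\to0),\tag{5}
$$
and that the left side is bounded uniformly in $\epsilon,y,H$.

Write $\chi=\chi\zeta+\chi(1-\zeta)$, where $\zeta$ is a smooth cutoff equal to $1$ on $B(x,R)$, supported in $B(x,R+1)$, with $\|\nabla\zeta\|\le2$. The first part contributes at most $C\,\mathbb E\mathcal N_\epsilon+C\epsilon R^2$. For fixed $R$, this is bounded and tends to zero by Lemma 2.1.

For the second part, put $k=h_\epsilon-g$ and $g_s=g+sk$ for $s\in[0,1]$. At a point $t$ outside $B(x,R)$, the function $k$ and its first two derivatives are bounded by $C(1+\|Z(x)\|)\|t-x\|^{-\alpha}$. Since $\Phi$ vanishes near singular Hessians, the implicit function theorem shows that $S(\Phi,\chi(1-\zeta))[g_s]$ is $C^1$ in $s$. A critical point $t$, its value and its Hessian move with respective velocities
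$$
\dot t=-(\nabla^2g_s)^{-1}\nabla k,\qquad k,\qquad\nabla^2k+\nabla^3g_s\,\dot t.
$$
The derivative in $s$ is therefore bounded in absolute value by
$$
\frac C\epsilon\sum_t\|t-x\|^{-\alpha}(1+\|Z(x)\|)(1+\|\nabla^3g_s(t)\|),
$$
where the sum runs over the critical points of $g_s$ outside $B(x,R)$ with mark in $\operatorname{supp}\Phi$.

For large $R$, the Gaussian vectors $(g_s,\nabla g_s,\nabla^2g_s)(t)$ are uniformly nondegenerate there, with bounded means. We apply the Kac-Rice formula to $g_s$. The value is confined to an interval of length $C\epsilon$ and the Hessian to a compact set, and the conditional moments of the weights are bounded. The expectation is thus at most $C\int_{\|t\|\ge R}\|t\|^{-\alpha}dt=CR^{2-\alpha}$. Integrating in $s$, and letting first $\epsilon\to0$ and then $R\to\infty$, proves (5).

*Step 2: characteristic functions.* Put $\varphi(\xi)=\mathbb Ee^{i\xi S}$ and $\Lambda(\xi)=\int(e^{i\xi\chi\Phi}-1)\,dI_\epsilon$. By (3) and (5), uniformly in $\xi$,
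$$
\varphi'(\xi)=i\int\chi\Phi\;\mathbb Ee^{i\xi S[h_\epsilon]}\,dI_\epsilon=\Lambda'(\xi)\varphi(\xi)+o(\epsilon|T||\xi|).
$$
Also $|e^{-\Lambda(\xi)}|\le\exp(C\epsilon|T|\xi^2)$. Integrating $(\varphi e^{-\Lambda})'$ shows that, when $\epsilon|T|\xi^2$ stays bounded,
$$
\mathbb Ee^{i\xi(S-\mathbb ES)}=(1+o(1))\exp\int\big(e^{i\xi\chi\Phi}-1-i\xi\chi\Phi\big)\,dI_\epsilon .
$$
In case (i), it follows that $(\epsilon|T|)^{-1/2}(S-\mathbb ES)\xrightarrow{d}\mathcal N(0,\|\Phi\|_u^2)$. In case (ii), $S-\mathbb ES\xrightarrow{d}\int\Phi(y/\nu,H)\,d\widetilde\Pi$.

Both limit laws depend continuously on $\Phi\in L^2(dy\,m_u)$. We apply this to linear combinations of the test functions of Proposition 2.1 and let $\eta\to0$. The Cramér-Wold device then gives both assertions.

Finally, (2) gives $\Sigma_{22}=2\pi\phi(u)\lambda^{-1}\int\Theta^2$. The measure $\Theta''$ is the law of $-X$ minus $\delta_0$, and the fourth derivative of $|y|^3/12$ is $\delta_0$. Hence $\int\Theta^2=\frac1{12}\iint|y-z|^3\,\Theta''(dy)\Theta''(dz)$, which is the stated formula. ∎

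### 3.2 Asymptotics for $\epsilon|T|\to0$

Set $\sigma^2=3\mu-\lambda^2$, $\bar u=\lambda u/\sigma$, and
$$
\gamma(u)=\frac{\mu}{2\lambda\sigma}\,e^{-(u^2+\bar u^2)/2},\qquad\beta(u)=\sqrt{\frac2\pi}\int_0^{\bar u}e^{s^2/2}\,ds=\operatorname{erfi}(\bar u/\sqrt2).
$$

**Theorem 3.2 (Cauchy and stable limits).** *Let $g$ and $X$ be as in Definitions 2.1 and 2.2. Almost surely, $L_1$ and $L_2$ are twice differentiable at $u$. As $T\nearrow\mathbb R^2$,*
$$
\Big(\frac{L_1''(u)}{|T|^{3/2}},\ \frac{L_2''(u)}{|T|}\Big)\xrightarrow{d}\big(\mathcal S,\ \gamma(u)(\beta(u)+\mathcal C)\big),
$$
*where*
$$
\mathcal S=\sum_{(y,H)\in\Pi}\ell_1''(y,H),\qquad\mathcal C=\frac1{\gamma(u)}\lim_{R\to\infty}\sum_{(y,H)\in\Pi,\ |y|\le R}\ell_2''(y,H).
$$
*The variable $\mathcal S$ is nondegenerate and strictly $2/3$-stable, and $\mathcal C$ is standard Cauchy. If $\epsilon|T|\to0$, the same convergence holds with $2D_j/\varepsilon$ in place of $L_j''(u)$.*

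We will let $\nu\to0$ in Theorem 3.1(ii). Exchanging the limits requires a Taylor formula that is uniform in the window. For $j=1,2$, write $n=|T|$ and
$$
A_j(s)=n^{j/2}L_j(u-s/n),\qquad\mathcal R_j(s)=A_j(s)-A_j(0)-sA_j'(0)-\tfrac12s^2A_j''(0).
$$

**Lemma 3.1.** *For $\delta\in(0,1)$ there is an event $\mathcal G$, determined by $g$, with $\mathbb P(\mathcal G^c)\le C\delta^2$, on which $A_1,A_2$ are $C^3$ near $0$. Moreover,*
$$
\mathbb E[\mathbf 1_{\mathcal G}|\mathcal R_j(s)|]\le C_\delta|s|^3\qquad\text{for all }s\in\mathbb R\text{ and }N\ge1.
$$

*Proof.* Put $\rho=\delta n^{-1/2}$. Denote by $\partial_\tau$ and $\partial_\perp$ the tangential and outward normal derivatives on $\partial T$. Let $\mathcal G$ be the event that every $t\in T$ with $|g(t)-u|\le\rho^2$ satisfies $\|\nabla g(t)\|>\rho$, is not a corner, and satisfies $|\partial_\tau g(t)|>\rho$ if it lies on $\partial T$.

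*Probability of $\mathcal G$.* Suppose that $|g(t)-u|\le\rho^2$ and $\|\nabla g(t)\|\le\rho$ for some $t\in T$. Then $|g-u|\le3\rho^2$ and $\|\nabla g\|\le2\rho$ on the disc around $t$ of radius $\rho/(1+\sup_{B(t,1)}\|\nabla^2g\|)$. With $M(x)=1+\sup_{B(x,2)}\|\nabla^2g\|$, it follows that
$$
\int_{T+B(0,1)}M(x)^2\,\mathbf 1\{|g(x)-u|\le3\rho^2,\ \|\nabla g(x)\|\le2\rho\}\,dx\ge\pi\rho^2 .
$$
By Gaussian regression on $(g(x),\nabla g(x))$, the left side has mean at most $Cn\rho^4$. This case therefore has probability at most $Cn\rho^2=C\delta^2$. The same argument in one dimension gives $Cn^{1/2}\rho^2$ for the sides. The corners contribute $C\rho^2$.

*Small $s$.* On $\mathcal G$, for $|v-u|\le\rho^2$, write
$$
\langle b\rangle(v)=\int_{T\cap\{g=v\}}\frac b{\|\nabla g\|},\qquad[b](v)=\sum_{\partial T\cap\{g=v\}}\frac b{|\partial_\tau g|},
$$
where the integral is with respect to length. The coarea formula and integration by parts give
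$$
\langle b\rangle'=\Big\langle\operatorname{div}\frac{b\nabla g}{\|\nabla g\|^2}\Big\rangle-\Big[\frac{b\,\partial_\perp g}{\|\nabla g\|^2}\Big],\qquad[b]'=\Big[\partial_\tau\frac b{\partial_\tau g}\Big].
$$
We start from
$$
L_2'=-\langle1\rangle,\qquad2L_1'=\Big\langle\operatorname{div}\frac{\nabla g}{\|\nabla g\|}\Big\rangle-\Big[1+\frac{\partial_\perp g}{\|\nabla g\|}\Big].
$$
Each further differentiation lowers the degree of homogeneity in $\nabla g$ by at most two. Hence, for any interval $I\subset[u-\rho^2,u+\rho^2]$,
$$
\int_I|L_j'''|\le\int_TP\,\mathbf 1_{g\in I}\,\|\nabla g\|^{j-6}+\int_{\partial T}P\,\mathbf 1_{g\in I}\,|\partial_\tau g|^{j-5},
$$
where $P$ is a polynomial in the norms of the first four derivatives of $g$. On $\mathcal G$, the two gradients in this bound exceed $\rho$. Conditioning on $(g,\nabla g)$, we obtain
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int_I|L_j'''|\Big]\le Cn|I|\rho^{j-4}.$$
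After rescaling, $\mathbb E[\mathbf 1_{\mathcal G}\int_{-s}^s|A_j'''|]\le C\delta^{j-4}s$ for $0<s\le\delta^2$. This proves the lemma for $|s|\le\delta^2$.

*Large $s$.* Put $\Delta(s)=A_j(2s)-2A_j(s)+A_j(0)$. We claim that
$$
\mathbb E|\Delta(s)|\le C_\delta s^2\qquad\text{for }|s|\ge\delta^2/2.\tag{6}
$$
If $|s|>n$, this follows from $\mathbb E|A_j|\le Cn^2$. Otherwise, $\Delta(s)$ is $2n^{j/2}$ times the response at level $u-s/n$ to a symmetric $\pm1$ perturbation of magnitude $|s|/n$. Its mean is $O(s^2)$ by the Gaussian kinematic formula. Its variance is at most $C_\delta|s|^{j+1}$ by (4). This gives (6).

Now $\mathcal R_j(2s)-2\mathcal R_j(s)=\Delta(s)-s^2A_j''(0)$. Taking $s=\delta^2/2$ shows that $\mathbb E[\mathbf 1_{\mathcal G}|A_j''(0)|]\le C_\delta$. Therefore $e(s)=s^{-2}\mathbb E[\mathbf 1_{\mathcal G}|\mathcal R_j(s)|]$ satisfies $e(2s)\le\frac12e(s)+C_\delta$ for $|s|\ge\delta^2/2$. It is bounded for $\delta^2/2\le|s|\le\delta^2$, hence for all $|s|\ge\delta^2/2$. The lemma follows. ∎

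*Proof of Theorem 3.2.* Differentiability follows from Lemma 3.1 by letting $\delta\to0$. For $\nu>0$, set
$$
R_j(\nu)=\frac{2\big(\mathbb E[A_j(\nu X)\mid g]-A_j(0)\big)}{\nu^2\mathbb E[X^2]}.
$$
Then $R_j(\epsilon n)=n^{j/2-2}\,2D_j/\varepsilon$ and $A_j''(0)=n^{j/2-2}L_j''(u)$. Since $X$ is centered with a third moment, Lemma 3.1 gives, uniformly in $N$,
$$
\mathbb P\big(|R_j(\nu)-A_j''(0)|>\eta\big)\le C\delta^2+C_\delta\,\nu/\eta.\tag{7}
$$
In particular, the last assertion of the theorem follows from the convergence of $(A_1''(0),A_2''(0))$.

*Step 1: identification of the limit.* The function $\nu^{j/2}\ell_j(y/\nu,H)-\ell_j(y,H)$ is linear in $y$. For fixed $\nu$, Theorem 3.1(ii) and (1) thus give, jointly in $j=1,2$,
$$
R_j(\nu)\xrightarrow{d}c_2(u)\mathbf 1_{j=2}+\int G_{j,\nu}\,d\widetilde\Pi,\qquad G_{j,\nu}=\frac{2\big(\mathbb E\ell_j(y+\nu X,H)-\ell_j(y,H)\big)}{\nu^2\mathbb E[X^2]}.
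$$

Let $\varkappa(H)=(1+\|H\|)^{1/2}|\det H|^{-1/2}$, which belongs to $L^2(m_u)$. At $y\ne0$, the second-order Taylor remainder of $\ell_j$ with increment $h$ is at most $C\varkappa|h|^3|y|^{j/2-3}$ for all $h\in\mathbb R$. Indeed, scaling reduces this to $|y|=1$, where one treats $|h|\le\frac12$ and $|h|>\frac12$ separately. The same bound holds at $y=\pm1$ for a primitive of $\ell_j$. Hence
$$
|G_{j,\nu}-\ell_j''|\le C\nu\varkappa|y|^{j/2-3},\qquad\int_{-1}^1G_{j,\nu}\,dy=\ell_j'(1,H)-\ell_j'(-1,H)+O(\nu\varkappa).
$$
The process $\Pi$ has finitely many points with $|y|\le1$, and none with $y=0$. As $\nu\to0$, $\int G_{j,\nu}\,d\widetilde\Pi$ therefore converges in probability to
$$
\sum_{\Pi,\ |y|\le1}\ell_j''+\int_{|y|>1}\ell_j''\,d\widetilde\Pi-\int\big(\ell_j'(1,H)-\ell_j'(-1,H)\big)\,m_u(dH).\tag{8}
$$
By (7), the limits in $N$ and $\nu$ may be exchanged (Billingsley, 1999, Theorem 3.2). So the variables $A_j''(0)$ converge jointly in distribution to (8) plus $c_2(u)\mathbf 1_{j=2}$.

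For $j=1$, $\ell_1''$ is integrable on $\{|y|>1\}$, and its compensator cancels the last term of (8). What remains is $\mathcal S$. Since $\ell_1''$ is nonzero and homogeneous of degree $-3/2$ in $y$, this Poisson sum is nondegenerate and strictly $2/3$-stable.

For $j=2$, $\ell_2''$ vanishes at extrema and equals $-2/(y\sqrt{|\det H|})$ at saddles. Since $\int_{\mathbb R}(1-\cos(b/y))\,dy=\pi|b|$, the first two terms of (8) form a symmetric Cauchy variable of scale
$$
\gamma^*=\frac{\phi(u)}\lambda\,\mathbb E_u\big[(\det H)_-^{1/2}\big].
$$
The last term of (8) involves only extrema. Put $Y=\frac12\operatorname{tr}H$, so that $\mathbb E_uY=-\lambda u$. After adding $c_2(u)$, the center of the limit is
$$
z^*=\frac{\phi(u)}\lambda\,\mathbb E_u\big[-Y+\operatorname{sgn}(Y)(\det H)_+^{1/2}\big].
$$

*Step 2: the constants.* Write $\det H=Y^2-V^2$, with $V^2=\frac14(H_{11}-H_{22})^2+H_{12}^2$. By isotropy, under $\mathbb E_u$ the variable $Y$ has law $\mathcal N(-\lambda u,2\mu-\lambda^2)$, and $V^2$ is an independent exponential variable of mean $2\mu$. In particular,
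$$\mathbb E(V^2-x^2)_+^{1/2}=\sqrt{\pi\mu/2}\,e^{-x^2/(2\mu)},$$
which is $\pi\mu$ times the $\mathcal N(0,\mu)$ density.

For $\operatorname{Im}z>0$, the Stieltjes transform of the semicircle gives
$$
-z+\sqrt{z^2-V^2}=\frac1\pi\int\frac{(V^2-x^2)_+^{1/2}}{x-z}\,dx,
$$
where the root is equivalent to $z$ at infinity. The left side is bounded by $|V|$. Take $z=Y+i\eta$, average, and let $\eta\downarrow0$. We get
$$
z^*+i\gamma^*=\frac{\mu\,\phi(u)}{\lambda\sigma}\big(q(\bar u)+i\pi\phi(\bar u)\big),\qquad q(w)=\mathrm{p.v.}\!\int\frac{\phi(x-w)}x\,dx.
$$
Since $q'=1-wq$ and $q(0)=0$, we have $q(w)=e^{-w^2/2}\int_0^we^{s^2/2}ds$. Thus $\gamma^*=\gamma(u)$ and $z^*=\gamma(u)\beta(u)$. ∎

**Discussion of the Cauchy limit.** For $u\ne0$, the ratio of the center to the averaged coefficient is
$$
\frac{\gamma(u)\beta(u)}{c_2(u)}=\frac{\mu}{3\mu-\lambda^2}\cdot\frac{q(\bar u)}{\bar u}\in(0,1),\tag{9}
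$$
because $2\mu-\lambda^2>0$ and $0<q(w)/w<1$. The ratio is equivalent to $\mu/(\lambda u)^2$ as $|u|\to\infty$.

The two kinds of critical points play different roles. Saddles create poles in $L_2''$, which produce the Cauchy fluctuation. Extrema create Dirac masses in $L_2''$. These count in the mean, but a perturbation much smaller than $1/|T|$ typically reaches none of them. This accounts for the displacement of the center.

## 4 Inference for the perturbation from one scene

### 4.1 Consistency of the estimators

Suppose that the unperturbed excursion set of a scene is known, and that the scene is recorded repeatedly with independent errors. By the law of large numbers, the average change in $L_j$ converges to $D_j$. Solving (1) for $\varepsilon$, as Di Bernardino et al. (2020) do for the area, leads to
$$
\widetilde\varepsilon_j=\frac{2D_j}{|T|\,c_j(u)}.
$$
To say that one realization obeys the expansion (1) is to say that $\widetilde\varepsilon_j/\varepsilon\to1$ in probability.

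**Theorem 4.1 (Thresholds).** *Let $g$ and $X$ be as in Definitions 2.1 and 2.2, let $j\in\{0,1,2\}$, and assume $c_j(u)\ne0$. Let $\epsilon\to0$ and $T\nearrow\mathbb R^2$.*

*(i) If $\epsilon^{3-j}|T|\to\infty$, then $\widetilde\varepsilon_j/\varepsilon\to1$ in probability.*

*(ii) The converse holds for $j=1,2$. It holds for $j=0$ if $X$ is bounded or if $\liminf\epsilon|T|>0$.*

*Proof.* Put $Q_j=\widetilde\varepsilon_j/\varepsilon$. By (1), $\mathbb EQ_j\to1$. Moreover,
$$
(\epsilon^{3-j}|T|)^{1/2}(Q_j-\mathbb EQ_j)=\frac{2}{c_j(u)\mathbb E[X^2]}\,(\epsilon|T|)^{-1/2}W_j.\tag{10}
$$
If $\epsilon^{3-j}|T|\to\infty$, then $\epsilon|T|\to\infty$, and (i) follows from Theorem 3.1(i).

Otherwise, pass to a subsequence along which $\epsilon^{3-j}|T|$ is bounded and $\epsilon|T|\to\nu\in[0,\infty]$. If $\nu>0$, the right side of (10) has a nondegenerate limit by Theorem 3.1, so $Q_j$ cannot tend to $1$. If $\nu=0$, then $Q_2$ and $|T|^{-1/2}Q_1$ have nondegenerate limits by Theorem 3.2.

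Finally, let $\nu=0$ and $j=0$, with $X$ bounded. Then $\psi$ has compact support. Lemma 2.2 and the Kac-Rice formula give $\mathbb P(D_0\ne0)\le C\epsilon|T|\to0$, so $Q_0\to0$ in probability. ∎

### 4.2 Numerical values

For the Bargmann-Fock covariance $r(t)=e^{-\kappa^2\|t\|^2}$ we have $\mu=\lambda^2$. Hence $\gamma(u)=e^{-3u^2/4}/(2\sqrt2)$ and $\beta(u)=\operatorname{erfi}(u/2)$, for every $\kappa$. When $\epsilon|T|\to0$, the ratio $\widetilde\varepsilon_2/\varepsilon$ has mean tending to $1$, but it converges in distribution to a Cauchy law with median (9). The table evaluates this law at the two levels used by Di Bernardino et al. (2020).

| Level $u$ | Median | Scale | Limit of $\mathbb P(\widetilde\varepsilon_2<0)$ |
|---|---|---|---|
| 1.5 | 0.35 | 0.34 | 0.24 |
| 3 | 0.14 | 0.03 | 0.07 |

In this regime, at level $1.5$, about one realization in four responds with the sign opposite to that of the averaged formula.

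## Appendix A. Moment estimates: proof of Lemma 2.3

### A.1 Distant points

For $\|t-t'\|\ge1$, the covariance matrix of $(Z(t),Z(t'))$ stays in a compact set of positive definite matrices. It differs from its block diagonal part by $O(\|t-t'\|^{-\alpha})$. Consequently, the joint density minus the product of the marginal densities is bounded, together with its first two derivatives, by
$$
C\|t-t'\|^{-\alpha}e^{-c(\|z\|^2+\|z'\|^2)}.\tag{11}
$$

The Kac-Rice formula, applied line by line in the case of $M_1^0$, expresses the covariance in (b) as an integral of this difference. The weights are polynomially bounded, apart from one factor $\Phi((v-u)/\epsilon,H)$ or $\epsilon^{-j/2}\psi_\epsilon(v)$ at each point. Integrating the first kind of factor in $v$ gives $O(\epsilon)$. For the second kind, an integration by parts with $\psi=\Theta'$ gives $O(\epsilon^{2-j/2})=O(\epsilon)$. This proves (b).

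### A.2 Nearby points

Let $G=(\partial_ig)_{i\le2-j}$ and $J=\det(-\partial_{ik}g)_{i,k\le2-j}$. For $j=2$, $G$ is void and $J=1$. Let $p_t$ be the density of $(G(0),G(t))$ at zero, and let $\mathbb E^t$ denote expectation given $G(0)=G(t)=0$. For $j=2$, take $p_t=1$. The Kac-Rice formula gives
$$
\mathbb E[U_j(\chi)^2]=\epsilon^{-j}\iint\chi(x)\chi(x+t)K_\epsilon(t)\,dx\,dt+\mathbf 1_{j=0}\int\chi^2\psi^2\,dI_\epsilon,\tag{12}
$$
where
$$
K_\epsilon(t)=p_t\,\mathbb E^t\big[J(0)J(t)\,\psi_\epsilon(g(0))\,\psi_\epsilon(g(t))\big].
$$

For $0<\|t\|\le2$, consider the divided differences
$$
(\xi_0,\dots,\xi_5)=\Big(g(0),\ \nabla g(0),\ \frac{\nabla g(t)-\nabla g(0)}{\|t\|},\ \frac{g(t)-g(0)-\frac12t\cdot(\nabla g(0)+\nabla g(t))}{\|t\|^3}\Big).
$$
As $t\to0$ with $t/\|t\|\to e$, this vector converges in $L^2$ to the nondegenerate vector $(g,\nabla g,\nabla^2g\,e,-\frac1{12}\partial_e^3g)(0)$. It is therefore uniformly nondegenerate.

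The conditioning is $\xi_1=\xi_3=0$ for $j=1$, and $\xi_1=\dots=\xi_4=0$ for $j=0$. Hence $p_t\le C\|t\|^{j-2}$. In addition,
$$
g(t)=\xi_0+t_1\xi_1+t_2\xi_2+\tfrac12\|t\|(t_1\xi_3+t_2\xi_4)+\|t\|^3\xi_5 .
$$
Under $\mathbb E^t$ we can thus write $g(0)=\sigma'_tN_1$ and $g(t)=\rho_tg(0)+\sigma_tN_2$, with $N_1,N_2$ independent standard Gaussians. Here $\sigma_t'\ge c$, $|\rho_t|\le C$ and $c\,d_j(t)\le\sigma_t\le1$, where
$$
d_2(t)=\|t\|,\qquad d_1(t)=|t_2|+\|t\|^3,\qquad d_0(t)=\|t\|^3.
$$

Conditioning does not increase Gaussian variances. Taylor's formula then gives the following bounds in every $L^p(\mathbb E^t)$, at both $0$ and $t$.

* For $j=1$, $t_1\partial_{11}g+t_2\partial_{12}g=O(\|t\|^2)$, so that $J=O(|t_2|/\|t\|+\|t\|)$.
* For $j=0$, $\nabla^2g\,t=O(\|t\|^2)$, so that $J=O(\|t\|)$.

It follows that
$$
p_t\,\mathbb E^t[J(0)^2J(t)^2]^{1/2}\le Cw_j(t),\qquad w_0=w_2=1,\quad w_1(t)=\frac{t_2^2}{\|t\|^3}+\|t\|.\tag{13}
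$$
These functions are locally integrable, which justifies the signed formula (12).

The function $p_t\mathbb E^t[J(0)J(t)\mid N_1,N_2]$ is a polynomial of degree at most $4$. By (13), its coefficients are $O(w_j)$. Therefore $K_\epsilon(t)=\iint\psi_\epsilon(v)\psi_\epsilon(v')k_t(v,v')\,dv\,dv'$, with
$$
\sup_v\int|k_t(v,v')|\,dv'\le Cw_j(t),\qquad\sup|\partial_v\partial_{v'}k_t|\le Cw_j(t)\,\sigma_t^{-3}.
$$
We use the first bound directly, and the second after integrating by parts in both variables. This gives, uniformly in $u$,
$$
|K_\epsilon(t)|\le C\epsilon\,w_j(t)\min\big(1,\epsilon/d_j(t)\big)^3.\tag{14}
$$
Since $\int_{-2}^2w_1\,dt_1\le C$, the integral of (14) over $\|t\|\le2$ is $O(\epsilon^{j+1})$ in all three cases. This proves (a) for $U_j$. For $S(\Phi,\cdot)$, (a) follows from (3) and Lemma 2.1.

We now prove (d), one side of $T$ at a time. For $B_1$, at distance $s\le1$ the two values of $g$ have joint density $O(1/s)$. The integrands then have covariance $O(\min(\epsilon,\epsilon^2/s))$. For $s\ge1$, (11) gives $O(\epsilon^2s^{-\alpha})$. Integration proves the first bound.

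For $B_0$, we bound the second moment of $\sum|\psi_\epsilon(g)|$ over the critical points of a side. The diagonal contributes $O(\epsilon|T|^{1/2})$. So do the pairs at distance at most $1$: bound one factor $|\psi_\epsilon|$ by $1$, condition on the other value, and use (13) with $j=1$ and $t_2=0$. The remaining pairs contribute $O(\epsilon^2|T|)$, and the corners $O(\epsilon)$. This proves (d).

### A.3 The exact second moment

We show that
$$
\epsilon^{-1}\mathbb E[U_j(Q)^2]\to\|F_j^\circ\|_u^2.\tag{15}
$$
For $j=0$, the diagonal term of (12) gives this limit, and the other term is $o(\epsilon)$ by (14).

For $j=1,2$, the left side of (15) equals $\int|Q\cap(Q-\epsilon s)|\,\epsilon^{1-j}K_\epsilon(\epsilon s)\,ds$. Put
$$
\Gamma(b)=\int\psi(y)\,\mathbb E\psi(y+b\,\partial_2g(0))\,dy=\frac1{2\pi}\int|\widehat\psi(\omega)|^2e^{-\lambda b^2\omega^2/2}\,d\omega .
$$

Let $j=2$ and $s\ne0$. The pair $(g(0),(g(\epsilon s)-g(0))/\epsilon)$ converges to the nondegenerate Gaussian pair $(g(0),s\cdot\nabla g(0))$. Hence $\epsilon^{-1}K_\epsilon(\epsilon s)\to\phi(u)\Gamma(\|s\|)$. By (14), the convergence is dominated by $C\min(1,\|s\|^{-3})$. The integral of the limit is the first expression in (2).

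Let $j=1$ and $s_2\ne0$. Now
$$
\Big(g(0),\ \partial_1g(0),\ \frac{\partial_1g(\epsilon s)-\partial_1g(0)}\epsilon,\ \frac{g(\epsilon s)-g(0)}\epsilon\Big)
$$
converges to the nondegenerate vector $(g,\partial_1g,s_1H_{11}+s_2H_{12},s\cdot\nabla g)$, and both factors $J$ converge to $-H_{11}$. Let $p^*$ be the density of $(H_{11},H_{12})$ under $\mathbb E_u$. Since $\nabla g(0)$ is independent of $(g(0),H)$,
$$
K_\epsilon(\epsilon s)\to\frac{\phi(u)}{\sqrt{2\pi\lambda}}\,\Gamma(s_2)\int h^2\,p^*\Big(h,-\frac{s_1h}{s_2}\Big)\frac{dh}{|s_2|}.
$$
Integrating the last factor in $s_1$ gives $\mathbb E_u|H_{11}|$. Integrating then in $s_2$ gives the second expression in (2).

To pass to the limit under the integral, split (14) according to the two terms of $w_1$. The first gives the integrable majorant $Cs_2^2\|s\|^{-3}\min(1,|s_2|^{-3})$. The second gives a function whose integral is at most
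$$
C\int_{-2}^2\int_{\mathbb R}\min\big(1,(|s_2|+|t_1|^3/\epsilon)^{-3}\big)\,ds_2\,dt_1\longrightarrow0.
$$
This proves (15).

### A.4 The contribution of one critical point

Fix $x$ in the interior of $Q$, $y\in\mathbb R$, and $H$ with $\det H\ne0$ and $H_{11}\ne0$. We claim that
$$
U_j(Q)[h_\epsilon]\to F_j^\circ(y,H)\quad\text{almost surely}.\tag{16}
$$
By Bulinskaya's lemma on $\mathbb R^2\setminus\{x\}$ and Fubini's theorem, the following hold almost surely.

* The critical points of $h_0$ are nondegenerate, and only $x$ has value $u$.
* Zero is a regular value of $\partial_1h_0$.
* No point satisfies $h_0-u=\partial_1h_0=\partial_{11}h_0=0$.
* The set $\{h_0=u\}\cap\partial Q$ has zero length.

The first two properties show that the total variation on $Q$ of $M_j^\circ$, computed from $h_\epsilon$, stays bounded as $\epsilon\to0$. For fixed $\eta>0$, the region $\{|h_\epsilon-u|\ge\eta\}$ therefore contributes $O(\epsilon^{3-j/2})$. This proves (16) for $j=0$.

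*The case $j=1$.* Away from $x$, the curve $\{\partial_1h_\epsilon=0\}$ crosses the level lines of height near $u$ transversally, uniformly in small $\epsilon$. These crossings contribute $O(\epsilon^{1/2})$.

Near $x$, the curve is a graph over $s=t_2-x_2$, along which
$$h_\epsilon=u+\epsilon y+\tfrac12bs^2(1+O(s)),\qquad b=\det H/H_{11}.$$
The function $\psi$ has only countably many discontinuities. After rescaling $s$ by $\sqrt\epsilon$, dominated convergence gives the limit
$$
-\operatorname{sgn}(H_{11})\int\psi(y+\tfrac12bs^2)\,ds=\psi*(\ell_1^0)'(y)=F_1^0(y,H).
$$

*The case $j=2$.* Let $\zeta$ be a smooth cutoff with small support, equal to $1$ near $x$. By the coarea formula, the image of $(1-\zeta)\mathbf 1_Q\,dt$ under $h_\epsilon$ has a density near $u$. As a function of $(\epsilon,v)$, this density is bounded near $(0,u)$ and continuous at that point. Since $\int\psi=0$, this part tends to zero.

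On the support of $\zeta$, the Morse lemma provides charts in which $h_\epsilon=u+\epsilon y+\frac12t^\top Ht$. They are tangent to the identity at $x$ and bounded in $C^2$ uniformly in small $\epsilon$. The remaining part is thus $\int\psi(y-z)\varrho_\epsilon(\epsilon z)\,dz$, where $\varrho_\epsilon$ is the density of the image of $\zeta_\epsilon(t)\,dt$ under $-\frac12t^\top Ht$. The functions $\zeta_\epsilon$ are uniformly Lipschitz, have uniformly bounded supports, and satisfy $\zeta_\epsilon(0)=1$. We claim that, uniformly in $\epsilon$,
$$
\varrho_\epsilon(v)=\ell_2'(v,H)+C_\epsilon+O(|v|^{1/2}),\tag{17}
$$
with bounded constants $C_\epsilon$.

A linear change of variables with Jacobian $|\det H|^{-1/2}$ reduces the quadratic form to $\pm\frac12\|t\|^2$ or to $t_1t_2$. In the first case, polar coordinates give the density $2\pi\mathbf 1_{\pm v>0}+O(|v|^{1/2})$. In the second case, the density is
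$$
\int_{|s|\ge\sqrt{|v|}}\big(\zeta_\epsilon(s,v/s)+\zeta_\epsilon(v/s,s)\big)\frac{ds}{|s|}.
$$
Replacing $v/s$ by $0$ costs $O(|v|^{1/2})$, and what remains is $-2\log|v|+\text{const}+O(|v|^{1/2})$. This proves (17).

Finally, $\ell_2'(\epsilon z,H)-\ell_2'(z,H)$ does not depend on $z$, and $\int\psi=0$. The integral therefore equals $F_2(y,H)+O(\epsilon^{1/2})$, and (16) is proved.

### A.5 End of the proof

Write $U=U_j(Q)$ and $S=S(\Phi,Q)$. Choose $K$ larger than the supremum of $|F_j^\circ|$ on $\operatorname{supp}\Phi$. By (3), Lemma 2.1, (16) and dominated convergence,
$$
\frac{\mathbb E[S^2]}\epsilon\to\|\Phi\|_u^2,\qquad\frac{\mathbb E[SU\mathbf 1_{|U|\le K}]}\epsilon\to\langle\Phi,F_j^\circ\rangle_u,\qquad\frac{\mathbb E[S^2\mathbf 1_{|U|>K}]}\epsilon\to0 .
$$
The last limit, (a) and the Cauchy-Schwarz inequality remove the truncation from the middle one. Expanding $(U-S)^2$ and using (15) proves (c). ∎
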